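\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\corr}{corr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{A short proof of the limit theorems \\ for bid-ask spread estimators under serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a market where the observed log-price is a Gaussian mid price plus or minus half the spread, Brouty, Garcin, and Roccaro estimate the spread from the variances of increments at several lags. They state consistency and asymptotic normality in three models: without serial dependence, with a fractional mid price, and with correlated trades. We treat the three models with one elementary argument. The error of an empirical variance can be written as a function that is affine in each innovation of the trade signs. We exchange these innovations for Gaussian variables, one at a time, and diagonalize the resulting quadratic form. No mixing condition and no central limit theorem is invoked. The proof also gives strong consistency and explicit asymptotic covariances, and it corrects some points of the original statements.
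\end{abstract}

\section{Introduction}

The bid-ask spread is a basic measure of the cost of trading. Where quotes are not available, it has to be inferred from transaction prices, and a confidence interval for it requires the limit distribution of the estimator.

The first such estimator is Roll's, built on the covariance of consecutive price changes~\cite{Roll}. Its sampling properties were studied by Harris~\cite{Harris}, and it was adapted to correlated trade signs by Choi, Salandro, and Shastri~\cite{CSS}. More recently, Brouty, Garcin, and Roccaro proposed combining empirical variances at several lags~\cite{BGR}. Their main result is the consistency and asymptotic normality of these combinations. It takes the form of three theorems, one for each market model.

Their proof goes through two lemmas on fourth moments, six propositions that distinguish the models, the positions of two increments, and the sampling schemes, and then three separate limit arguments. These arguments import a central limit theorem for $\alpha$-mixing sequences, results on the mixing coefficients of Gaussian and of independent sequences, and a central limit theorem for the variations of the fractional Brownian motion (fBm)~\cite{Coeurjolly}. We know of no other proof of the three theorems. The closest general results concern functionals of Gaussian sequences~\cite{BM} and quadratic forms of linear processes~\cite{BGK} or of martingale differences~\cite{GTT}. Quoting them would only move the difficulty elsewhere.

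The purpose of this article is to prove the three theorems from scratch, with one covariance identity and one lemma. The key observation is that a trade sign has square 1. This allows us to write a centred squared increment in a form in which no innovation of the signs is multiplied by itself, even when the signs are correlated. Two classical ideas then suffice. The first is Lindeberg's replacement method~\cite{Lindeberg}, which L\'evy applied to martingales and which was extended to multilinear and smooth functions in~\cite{Rotar,MOO,Chatterjee}. The second is the diagonalization of a Gaussian quadratic form, with eigenvalues bounded by row sums of the covariance matrix~\cite{IL,Begyn,Viitasaari}. Both steps are carried out in full below. The only results on convergence in distribution that we quote are L\'evy's continuity theorem and the delta method.

The argument has some side results. Consistency is always strong, the limit correlations left implicit in~\cite{BGR} are computed, and the estimator with an estimated Hurst exponent $H$ is asymptotically normal for $H<3/4$, and not only for $H\leq 1/2$. On the other hand, three points of the original statements are false as printed. In each case we show why and prove the corrected statement.
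\begin{itemize}
\item In the fractional model, terms are missing from the variance constants.
\item In the same model, the rate at the endpoint $H=3/4$ is $\sqrt{n/\ln n}$ and not $\sqrt n$.
\item For correlated trades, the Markov law of the signs, with which all the variances of~\cite{BGR} are computed, has to be assumed. An exponential autocorrelation alone does not even imply consistency.
\end{itemize}

Section~\ref{sec:models} presents the models, the estimators, and the theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices, the central one being Appendix~\ref{app:lemma}.

\section{Market models and limit theorems}\label{sec:models}

We first describe a framework that contains the three models. We then study the empirical variances in this framework, and finally the estimators of each model.

\subsection{Statement of the problem}

For a fixed time step $\tau>0$, we observe the $n$ log-prices
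$$p_{a\tau}=p^{\star}_{a\tau}+\frac S2\,\varepsilon_a,\qquad a=0,\dots,n-1,$$
where $p^\star$ is the logarithmic mid price, $S\geq0$ is the spread, and $\varepsilon_a\in\{-1,1\}$ is the sign of the trade. Recall that the fBm $B^H$ is the centred Gaussian process with $B^H_0=0$ and $\E[(B^H_t-B^H_s)^2]=|t-s|^{2H}$.

\begin{assum}\label{assum:model}
For some $\sigma>0$, $H\in(0,1)$, and $\rho\in[0,1)$:
\begin{itemize}
\item $p^\star=\sigma B^H$,
\item $\varepsilon_a=\varepsilon_0Z_1\cdots Z_a$, where $Z_j\in\{-1,1\}$, $\E[Z_j]=\rho$, and $\E[\varepsilon_0]=0$,
\item $B^H,\varepsilon_0,Z_1,Z_2,\dots$ are mutually independent.
\end{itemize}
\end{assum}

When $\rho=0$, the signs are independent and fair, which is the white noise of~\cite{BGR}. When $\rho>0$, they form a symmetric Markov chain, written in the product form used in~\cite[Lemma 1]{BGR}. With the convention $0^0=1$, we have $\E[\varepsilon_a\varepsilon_b]=\rho^{|b-a|}$. An increment at an integer lag $L\geq1$ is therefore centred, with variance
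\begin{equation}\label{eq:V}
V(L\tau)=w_L+\frac{S^2}{2}\left(1-\rho^L\right),\qquad\text{where } w_L=\sigma^2(L\tau)^{2H}.
\end{equation}

\subsection{Empirical variances}

The variance~\eqref{eq:V} is estimated with overlapping ($v=1$), adjacent ($v=2$), or strictly disjoint ($v=3$) increments. Setting $(\zeta_1(L),\zeta_2(L),\zeta_3(L))=(1,L,L+1)$, the three estimators are
$$\widehat V_v(n,L)=\frac1{k_v(n,L)}\sum_{a}\left(p_{(a+L)\tau}-p_{a\tau}\right)^2,$$
where $a$ runs over the multiples of $\zeta_v(L)$ in $[0,n-1-L]$, and $k_v(n,L)=n/\zeta_v(L)+\mathcal O(1)$ is the number of terms. Throughout, $v\in\{1,2,3\}$ and the lags are fixed, and $n$ exceeds all the lags. A single formula covers all the models and all the relative positions of two increments.

\begin{pro}\label{pro:cov}
Under Assumption~\ref{assum:model}, consider the increments of $p$ over the index intervals $[a,a+L]$ and $[a+d,a+d+L']$, and let $\delta\geq0$ be the length of the intersection of these intervals. The covariance of the two squared increments is
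\begin{equation}\label{eq:C}
C_{L,L'}(d)=2x^2+4xy+\frac{S^4}{4}\left(\rho^{L+L'-2\delta}-\rho^{L+L'}\right),
\end{equation}
where
$$\begin{array}{ccl}
x&=&\frac{\sigma^2\tau^{2H}}2\left(|d+L'|^{2H}+|d-L|^{2H}-|d|^{2H}-|d+L'-L|^{2H}\right),\\[4pt]
y&=&\frac{S^2}4\left(\rho^{|d|}+\rho^{|d+L'-L|}-\rho^{|d+L'|}-\rho^{|d-L|}\right).
\end{array}$$
When $|d|\to\infty$, $x=\mathcal O(|d|^{2H-2})$ and $C_{L,L'}(d)=\mathcal O(|d|^{4H-4})$. When $H=1/2$, $x=\sigma^2\tau\delta$.
\end{pro}

The proof is in Appendix~\ref{app:cov}. For $H<3/4$, we can thus define the absolutely convergent series
\begin{equation}\label{eq:Sigma}
\Sigma_v(L,L')=g\sum_{d\in g\mathbb Z}C_{L,L'}(d),\qquad\text{where } g=\gcd\left(\zeta_v(L),\zeta_v(L')\right).
\end{equation}

\begin{pro}\label{pro:joint}
Under Assumption~\ref{assum:model}, $\widehat V_v(n,L)$ has mean $V(L\tau)$ and converges to it almost surely. If $H<3/4$, then $n\Cov(\widehat V_v(n,L),\widehat V_v(n,L'))\to\Sigma_v(L,L')$, $\Sigma_v(L,L)>0$, and, for every finite set $\mathcal L$ of lags,
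$$\sqrt n\left(\widehat V_v(n,L)-V(L\tau)\right)_{L\in\mathcal L}\tod\mathcal N\left(0,\left(\Sigma_v(L,L')\right)_{L,L'\in\mathcal L}\right).$$
\end{pro}

The proof is in Appendix~\ref{app:joint} and rests on Lemma~\ref{lem:main}. The theorems of~\cite{BGR} are expressed with the limits $\sigma_v^2(L)$ of $k_v(n,L)\Var[\widehat V_v(n,L)]$ and $r_v(L,L')$ of $\corr(\widehat V_v(n,L),\widehat V_v(n,L'))$. By Proposition~\ref{pro:joint}, both exist for $H<3/4$, and they are given by
$$\sigma_v^2(L)=\sum_{d\in\zeta_v(L)\mathbb Z}C_{L,L}(d),\qquad \Sigma_v(L,L')=\sqrt{\zeta_v(L)\zeta_v(L')}\,\sigma_v(L)\sigma_v(L')\,r_v(L,L').$$

\subsection{Spread estimators in the three models}

Eliminating $\sigma^2$ from equation~\eqref{eq:V} at two lags $L\neq L'$ gives the estimator
\begin{equation}\label{eq:S}
\widehat{S^2_v}(n,L,L';H,\rho)=\frac2\Lambda\left(L'^{2H}\widehat V_v(n,L)-L^{2H}\widehat V_v(n,L')\right),
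\end{equation}
where $\Lambda=L'^{2H}(1-\rho^L)-L^{2H}(1-\rho^{L'})$. The three estimators studied in~\cite{BGR} are special cases of it, and their limit distributions all read
\begin{equation}\label{eq:CLT}
\sqrt n\left(\widehat{S^2_v}(n,L,L';H,\rho)-S^2\right)\tod\mathcal N\left(0,\gamma_v(L,L')\right),
\end{equation}
with
$$\gamma_v(L,L')=\frac4{\Lambda^2}\left(L'^{4H}\Sigma_v(L,L)+L^{4H}\Sigma_v(L',L')-2(LL')^{2H}\Sigma_v(L,L')\right).$$
When $H$ or $\rho$ is unknown, an estimate of it is plugged into equation~\eqref{eq:S}. On samples for which the resulting formula is undefined, the estimator may be given any value.

\subsubsection{Market without serial dependence}

In the first model, the mid price is a Brownian motion and the signs are independent.

\begin{thm}\label{thm:1}
Under Assumption~\ref{assum:model} with $H=1/2$ and $\rho=0$, and for $L\neq L'$, the estimator~\eqref{eq:S} of $S^2$ is unbiased and strongly consistent. It satisfies~\eqref{eq:CLT}, with
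$$\sigma_1^2(L)=\frac23\sigma^4\tau^2L(1+2L^2)+2w_LS^2+\frac{S^4}4,\qquad \sigma_2^2(L)=\sigma_3^2(L)=2w_L^2+2w_LS^2+\frac{S^4}4.$$
If $L'=m(L+1)-1$ for an integer $m\geq2$, then
\begin{equation}\label{eq:Gamma}
\gamma_3(L,L')=\frac{4(L'+1)}{(L'-L)^2}\left\{\frac{L'^2}m\sigma_3^2(L)+L^2\sigma_3^2(L')-4LL'w_L\left(w_L+\frac{S^2}m\right)\right\}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:thms}. This is Theorem 1 of~\cite{BGR}, in which strong consistency is stated for $v=3$ only. The right side of equation~\eqref{eq:Gamma} is the quantity $\Gamma(L,L')$ of that theorem, as one sees by substituting
$$2w_L\left(w_L+\frac{S^2}m\right)=\sigma_3^2(L)-2\,\frac{m-1}mS^2V(L\tau)+\frac{3m-4}m\,\frac{S^4}4\quad\text{and}\quad m=\frac{L'+1}{L+1}.$$

\subsubsection{Market with a fractional mid price}

In the second model, the signs are still independent, but $H$ is arbitrary. It is estimated in~\cite{BGR} by
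$$\widehat H_L=\frac12\log_2\left|\frac{\widehat V_v(n,4L)-\widehat V_v(n,2L)}{\widehat V_v(n,2L)-\widehat V_v(n,L)}\right|.$$
We write $\varphi(t)=\frac12\left(|t+1|^{2H}-2|t|^{2H}+|t-1|^{2H}\right)$.

\begin{thm}\label{thm:2}
Under Assumption~\ref{assum:model} with $\rho=0$, for $L\neq L'$ and any lag $L''$, the estimators $\widehat{S^2_v}(n,L,L';H,0)$ and $\widehat{S^2_v}(n,L,L';\widehat H_{L''},0)$ of $S^2$ are strongly consistent, and the first is unbiased.

If $H<3/4$, the first satisfies~\eqref{eq:CLT}, with
\begin{equation}\label{eq:sigma2}
\sigma_v^2(L)=2w_L^2\sum_{j\in\mathbb Z}\varphi\left(\frac{j\zeta_v(L)}L\right)^2+\theta_vw_LS^2+\frac{S^4}4,
\end{equation}
where $\theta_1=\theta_2=4-2^{2H}$ and $\theta_3=2$. The second is then also asymptotically normal at the rate $\sqrt n$. In particular,
\begin{equation}\label{eq:plug2}
\sqrt n\left(\widehat{S^2_v}(n,1,2;\widehat H_1,0)-S^2\right)\tod\mathcal N\left(0,\frac{4\,\mathbf W^T\Sigma\mathbf W}{(z_4-2z_2+z_1)^4}\right),
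\end{equation}
where $z_l=V(l\tau)$, $\Sigma=(\Sigma_v(l,l'))_{l,l'\in\{1,2,4\}}$, and
$$\mathbf W=\left((z_4-z_2)^2,\ 2(z_2-z_1)(z_2-z_4),\ (z_2-z_1)^2\right)^T.$$

If $H=3/4$, then
\begin{equation}\label{eq:critical}
\sqrt{\frac n{\ln n}}\left(\widehat{S^2_v}(n,L,L';H,0)-S^2\right)\tod\mathcal N\left(0,\frac{9\sigma^4(LL'\tau)^3}{4(L+\sqrt{LL'}+L')^2}\right).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:thms}. This is Theorem 2 of~\cite{BGR}, with a wider range of $H$ in equation~\eqref{eq:plug2} and two corrections. First, the variance in equation~\eqref{eq:critical} is positive, so the rate $\sqrt n$ stated there for $H=3/4$ is impossible. Second, the constants of~\cite[Proposition 4]{BGR} omit the terms $j\neq0$ of equation~\eqref{eq:sigma2} and, for $v\in\{1,2\}$, the term $4w_LS^2$. For $v\in\{1,2\}$, $H=1/2$, and $w_L=S^2/2$, they give the negative variance $-S^4/4$, whereas equation~\eqref{eq:sigma2} agrees with Theorem~\ref{thm:1}.

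It matters here that our proof avoids mixing. By self-similarity, the Gaussian variables $B^H_m-B^H_0$ and $B^H_{3m}-B^H_{2m}$ have the correlation $\varphi(2)$, however large the gap $m$ is. Since $\varphi(2)\neq0$ for $H\neq1/2$, the increments of the fBm are then not $\alpha$-mixing.

\subsubsection{Market with correlated trades}

In the third model, the mid price is a Brownian motion and the noise has the autocorrelation $e^{-|t-s|/\lambda}$, so that $S>0$ and $\rho=e^{-\tau/\lambda}>0$. The estimator of $\rho$ in~\cite{BGR} is
$$\widehat\rho_L=\left(\sqrt{\left|\frac{2\widehat V_v(n,2L)-\widehat V_v(n,4L)}{2\widehat V_v(n,L)-\widehat V_v(n,2L)}\right|}-1\right)^{1/L}.$$

\begin{thm}\label{thm:3}
Under Assumption~\ref{assum:model} with $H=1/2$, $S>0$, and $\rho>0$, for $L\neq L'$ and any lag $L''$, the estimators $\widehat{S^2_v}(n,L,L';\frac12,\rho)$ and $\widehat{S^2_v}(n,L,L';\frac12,\widehat\rho_{L''})$ of $S^2$ are strongly consistent. The first is unbiased and satisfies~\eqref{eq:CLT}, with $\sigma_1^2(L)=\kappa_L(L)+2\sum_{\delta=1}^{L-1}\kappa_L(\delta)$ and $\sigma_2^2(L)=\sigma_3^2(L)=\kappa_L(L)$, where
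$$\kappa_L(\delta)=2\sigma^4\tau^2\delta^2+\sigma^2\tau\delta S^2\left(2\rho^{L-\delta}-\rho^\delta-\rho^{2L-\delta}\right)+\frac{S^4}4\left(\rho^{2(L-\delta)}-\rho^{2L}\right).$$
The second is also asymptotically normal at the rate $\sqrt n$. In particular,
\begin{equation}\label{eq:plug3}
\sqrt n\left(\widehat{S^2_v}(n,L,2L;\tfrac12,\widehat\rho_L)-S^2\right)\tod\mathcal N\left(0,\mathbf W^T\Sigma\mathbf W\right),
\end{equation}
where $\Sigma=(\Sigma_v(l,l'))_{l,l'\in\{L,2L,4L\}}$ and $\mathbf W$ is the gradient at $(V(L\tau),V(2L\tau),V(4L\tau))$ of
$$h(z_1,z_2,z_4)=\frac{2(2z_1-z_2)^2}{\left(2\sqrt{2z_1-z_2}-\sqrt{2z_2-z_4}\right)^2}.$$
\end{thm}

The proof is in Appendix~\ref{app:thms}. This is Theorem 3 of~\cite{BGR}. The constants are the same, provided that the function $f_L'$ of~\cite[Proposition 7]{BGR}, whose closed form is misprinted, is read as in its proof: $f_L'(t)=\sum_{\delta=1}^{L-1}\delta e^{t\delta}$.

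Assumption 4 of~\cite{BGR} specifies only the autocorrelation of the noise, and their Lemma 1 infers from it the product form of our Assumption~\ref{assum:model}. Correlations do not determine a joint law, however, and the theorem fails if nothing more is assumed.

\begin{pro}\label{pro:counter}
Let $H=1/2$, $S>0$, $\lambda>0$, and $\rho=e^{-\tau/\lambda}$. There is a process of fair signs, independent of $p^\star$ and with autocorrelation $e^{-|t-s|/\lambda}$, for which the estimator~\eqref{eq:S} is inconsistent, whatever $v$ and $L\neq L'$.
\end{pro}

The proof is in Appendix~\ref{app:counter}. This proposition is not used in the proof of the theorems.

\section{Conclusion}\label{sec:conclusion}

We have derived the three limit theorems of Brouty, Garcin, and Roccaro from one covariance identity and one Gaussian approximation. The dependence of the trades enters this approximation only through a geometric series, and that of the mid price only through the row sums of a covariance matrix. The two kinds of dependence can thus be present together, and Proposition~\ref{pro:joint} also holds in the fully autocorrelated model of~\cite{BGR}. A limit theorem for the least-squares estimator proposed for that model would require, in addition, a study of the identifiability of its four parameters, which we have not undertaken.

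\appendix

\section{A Gaussian approximation lemma}\label{app:lemma}

We fix a finite set $\mathcal L$ of lags and real numbers $(\alpha_L)_{L\in\mathcal L}$. The letter $K$ denotes constants that depend only on these data and on the parameters of the model.

\begin{lem}\label{lem:main}
Let $T_n=n\sum_{L\in\mathcal L}\alpha_L\bigl(\widehat V_v(n,L)-V(L\tau)\bigr)$ and $\beta_n=\sum_{d=1}^nd^{2H-2}$. Under Assumption~\ref{assum:model}, for all real $s$,
$$\left|\E\left[e^{\ii sT_n}\right]-e^{-s^2\Var[T_n]/2}\right|\leq K|s|^3\left(n+\beta_n\Var[T_n]\right).$$
\end{lem}

\begin{proof}
We use Lindeberg's observation twice. Let $A,D,U,U'$ be random variables with moments of all orders, such that $U$ and $U'$ have the same first two conditional moments given $(A,D)$. Then $A+DU$ and $A+DU'$ have the same mean and variance, and, since $|e^{\ii t}-1-\ii t+t^2/2|\leq|t|^3$,
\begin{equation}\label{eq:swap}
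\left|\E\left[e^{\ii s(A+DU)}\right]-\E\left[e^{\ii s(A+DU')}\right]\right|\leq|s|^3\,\E\left[|DU|^3+|DU'|^3\right].
\end{equation}

\emph{Step 1: $T_n$ is affine in each innovation.} Let $\xi_0=\varepsilon_0$ and $\xi_j=\varepsilon_{j-1}(Z_j-\rho)/\sqrt{1-\rho^2}$ for $j\geq1$. These variables are uniformly bounded. Given $p^\star,\xi_0,\dots,\xi_{j-1}$, the variable $\xi_j$ has mean 0 and variance 1, because $\varepsilon_{j-1}^2=1$. For $u=(u_0,\dots,u_{n-1})$, define linear forms $e_a=e_a(u)$ by
$$e_0=u_0,\qquad e_a=\rho\,e_{a-1}+\sqrt{1-\rho^2}\,u_a,$$
so that $e_a(\xi)=\varepsilon_a$. (For independent signs, simply $\xi=\varepsilon$ and $e_a=u_a$.) The coefficient $c_{aj}$ of $u_j$ in $e_a$ lies in $[0,\rho^{a-j}]$ for $j\leq a$ and is zero for $j>a$. The row and column sums of $(c_{aj})$ are thus at most $1/(1-\rho)$.

For an increment from $a$ to $b=a+L$, write $G=p^\star_{b\tau}-p^\star_{a\tau}$ and
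\begin{equation}\label{eq:Q}
Q_{a,L}(u)=G^2-w_L+SG\,(e_b-e_a)-\frac{S^2}2\,e_a\left(e_b-\rho^Le_a\right).
\end{equation}
Since $\varepsilon_a^2=\varepsilon_b^2=1$, we have $Q_{a,L}(\xi)=(p_{b\tau}-p_{a\tau})^2-V(L\tau)$. Hence $T_n=F(\xi)$, where
$$F(u)=\sum_{L\in\mathcal L}\frac{n\alpha_L}{k_v(n,L)}\sum_aQ_{a,L}(u),$$
with $a$ ranging as in $\widehat V_v(n,L)$ and with bounded weights $n\alpha_L/k_v(n,L)$. In the last product of equation~\eqref{eq:Q}, $e_a$ involves only $u_0,\dots,u_a$, and $e_b-\rho^Le_a$ only $u_{a+1},\dots,u_b$. Therefore $F$ is affine in each $u_j$. Moreover,
\begin{equation}\label{eq:slope}
\left|\partial Q_{a,L}/\partial u_j\right|\leq K\,(c_{aj}+c_{bj})\left(|G|+|e_a|+|e_b|\right).
\end{equation}

\emph{Step 2: replacement of the innovations.} Let $N=(N_0,\dots,N_{n-1})$ be a standard Gaussian vector, independent of everything else. By Step 1, for each $j$,
$$F(\xi_0,\dots,\xi_{j-1},u_j,N_{j+1},\dots,N_{n-1})=A_j+D_ju_j,$$
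and, given $(A_j,D_j)$, both $\xi_j$ and $N_j$ have mean 0 and variance 1. Evaluate inequality~\eqref{eq:slope} at this vector, with $u_j=0$, and apply Minkowski's inequality. The bound on the row sums of $(c_{aj})$ gives $\E|e_a|^3\leq K$ for all $a$, and the bound on the column sums then gives $\E|D_j|^3\leq K$. So, by inequality~\eqref{eq:swap}, replacing $\xi_j$ by $N_j$ costs at most $K|s|^3$. Doing so for $j=n-1,\dots,0$, we find that $F(N)$ has mean 0 and variance $\Var[T_n]$, and that
$$\left|\E\left[e^{\ii sT_n}\right]-\E\left[e^{\ii sF(N)}\right]\right|\leq K|s|^3n.$$

\emph{Step 3: diagonalization.} Let $Y$ be the centred Gaussian vector that lists the one-step increments of $p^\star$ and the variables $e_a(N)$. These two families are independent, with covariances $\mathcal O(|d|^{2H-2})$ and $\rho^{|d|}$ at distance $d$. The covariance matrix $R$ of $Y$ thus has absolute row sums at most $K\beta_n$. Up to an additive constant, $F(N)=Y^TMY$ for a deterministic symmetric matrix $M$. The absolute row sums of $M$ are at most $K$, since each $Q_{a,L}$ involves a bounded number of coordinates of $Y$, and each coordinate appears in a bounded number of $Q_{a,L}$.

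The spectral norm of a symmetric matrix is at most its largest absolute row sum, so the eigenvalues $\mu_j$ of $R^{1/2}MR^{1/2}$ satisfy $|\mu_j|\leq K\beta_n$. By the spectral theorem, the centred variable $F(N)$ has the law of $\sum_j\mu_j(X_j^2-1)$, with independent standard Gaussian variables $X_j$. In particular, $2\sum_j\mu_j^2=\Var[T_n]$. Replacing each $X_j^2-1$ in turn by $\sqrt2X_j$ yields a variable of law $\mathcal N(0,\Var[T_n])$. By inequality~\eqref{eq:swap}, the total cost is at most $K|s|^3\sum_j|\mu_j|^3\leq K|s|^3\beta_n\Var[T_n]$.
\end{proof}

\section{Proofs for the empirical variances}

\subsection{Proof of Proposition~\ref{pro:cov}}\label{app:cov}

\begin{proof}
Write the two increments as $G+\Delta$ and $G'+\Delta'$, where $G,G'$ come from the mid price and $\Delta,\Delta'$ from the signs. Then $\E[GG']=x$ and $\E[\Delta\Delta']=y$, and $x=\sigma^2\tau\delta$ in the Brownian case. The pairs $(G,G')$ and $(\Delta,\Delta')$ are centred and independent, so terms of different types in $G^2+2G\Delta+\Delta^2$ and $G'^2+2G'\Delta'+\Delta'^2$ are uncorrelated. We have $\Cov(G^2,G'^2)=2x^2$ and $\Cov(2G\Delta,2G'\Delta')=4xy$. Finally, $\Delta^2=\frac{S^2}2(1-Z_{a+1}\cdots Z_{a+L})$, and similarly for $\Delta'^2$. In the product of the two monomials, the $\delta$ common factors have square 1, which gives the last term of equation~\eqref{eq:C}.

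For $|d|>L+L'$, this last term vanishes, $y$ decays exponentially, and
\begin{equation}\label{eq:x}
x=\sigma^2\tau^{2H}H(2H-1)\int_0^L\!\!\int_0^{L'}|d+t-s|^{2H-2}\,dt\,ds.
\end{equation}
The two bounds follow.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:joint}}\label{app:joint}

\begin{proof}
The mean is given by equation~\eqref{eq:V}. Write $\zeta=\zeta_v(L)$, $\zeta'=\zeta_v(L')$, and $g=\gcd(\zeta,\zeta')$. The conditions $a\in\zeta\mathbb Z$ and $a+d\in\zeta'\mathbb Z$ are incompatible unless $g$ divides $d$, in which case they define one residue class of $a$ modulo $\zeta\zeta'/g$. For such a $d$ with $|d|<n$, the sample thus contains $(n-|d|)g/(\zeta\zeta')+\mathcal O(1)$ pairs of increments with offset $d$, uniformly in $d$. Hence
\begin{equation}\label{eq:covV}
n\Cov\left(\widehat V_v(n,L),\widehat V_v(n,L')\right)=g\sum_{d\in g\mathbb Z,\ |d|<n}\left(1-\frac{|d|+\mathcal O(1)}n\right)C_{L,L'}(d).
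\end{equation}

If $H<3/4$, this tends to $\Sigma_v(L,L')$ by dominated convergence. So $\Var[T_n]/n$ tends to $\omega=\sum_{L,L'}\alpha_L\alpha_{L'}\Sigma_v(L,L')$, while $\beta_n=o(\sqrt n)$. Lemma~\ref{lem:main} with $s=n^{-1/2}$ gives $\E[e^{\ii T_n/\sqrt n}]\to e^{-\omega/2}$. As $(\alpha_L)$ is arbitrary, the joint characteristic functions converge pointwise to that of the stated Gaussian law. This implies convergence in distribution, by L\'evy's continuity theorem. Also, conditioning on $p^\star$ and using $\Cov(G^2,G'^2)\geq0$, we get
$$\Var\left[\widehat V_v(n,L)\right]\geq\Var\left[\E\left[\widehat V_v(n,L)\mid p^\star\right]\right]\geq\frac{2w_L^2}{k_v(n,L)},$$
so that $\Sigma_v(L,L)>0$.

For any $H\in(0,1)$, equation~\eqref{eq:covV} bounds $\Var[\widehat V_v(n,L)]$ by $Kn^{-1}\sum_{d=1}^nd^{4H-4}$, which is $\mathcal O(n^{-2/q})$ for some integer $q\geq1$. We conclude with the classical subsequence argument. The variances are summable along $n=j^q$, so $\widehat V_v(j^q,L)\to V(L\tau)$ almost surely. The whole sequence follows, because $k_v(n,L)$ and $k_v(n,L)\widehat V_v(n,L)$ are nondecreasing in $n$, and $k_v((j+1)^q,L)/k_v(j^q,L)\to1$.
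\end{proof}

\section{Proofs for the spread estimators}

\subsection{Proof of Theorems~\ref{thm:1}, \ref{thm:2}, and~\ref{thm:3}}\label{app:thms}

\begin{proof}
\emph{Known parameters.} Clearly $\Lambda\neq0$ when $\rho=0$. This also holds when $H=1/2$, since $(1-\rho^L)/L=(1-\rho)(1+\dots+\rho^{L-1})/L$ is strictly decreasing in $L$. The estimator~\eqref{eq:S} is a linear function of the empirical variances, whose value at the true variances is $S^2$ by equation~\eqref{eq:V}. Proposition~\ref{pro:joint} thus gives unbiasedness, strong consistency, and, for $H<3/4$, the limit~\eqref{eq:CLT}.

\emph{Estimated parameters.} By equation~\eqref{eq:V},
$$\begin{array}{ll}
V(2L\tau)-V(L\tau)=(2^{2H}-1)w_L>0&\text{in Theorem~\ref{thm:2},}\\[2pt]
2V(L\tau)-V(2L\tau)=\frac{S^2}2(1-\rho^L)^2>0&\text{in Theorem~\ref{thm:3}.}
\end{array}$$
At the true variances, the ratios in $\widehat H_L$ and $\widehat\rho_L$ therefore equal $2^{2H}$ and $(1+\rho^L)^2$, which both exceed 1. So, near the true variances, each plug-in estimator is a smooth function $f$ of finitely many empirical variances, with value $S^2$ at that point. Strong consistency follows from Proposition~\ref{pro:joint}. So does asymptotic normality for $H<3/4$, by the delta method~\cite[Theorem 3.1]{vdV}: if $\sqrt n(\widehat z_n-z)\tod\mathcal N(0,\Sigma)$ and $f$ is differentiable at $z$, then $\sqrt n(f(\widehat z_n)-f(z))\tod\mathcal N(0,\nabla f(z)^T\Sigma\nabla f(z))$.

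For equation~\eqref{eq:plug2}, substituting $(z_4-z_2)/(z_2-z_1)$ for $2^{2H}$ in equation~\eqref{eq:S} gives $f=2(z_1z_4-z_2^2)/(z_4-2z_2+z_1)$, whose gradient is $2\mathbf W/(z_4-2z_2+z_1)^2$. For equation~\eqref{eq:plug3}, the estimator~\eqref{eq:S} reads $2(2z_1-z_2)/(1-\rho^L)^2$, and substituting $\sqrt{(2z_2-z_4)/(2z_1-z_2)}-1$ for $\rho^L$ gives $f=h$.

\emph{Values of $\sigma_v^2(L)$.} Take $L'=L$ in Proposition~\ref{pro:cov}. If $H=1/2$, then $C_{L,L}(d)=\kappa_L(L-|d|)$ for $|d|<L$, and $C_{L,L}(d)=0$ otherwise. This gives the constants of Theorem~\ref{thm:3}. With $\rho=0$ and $\sum_{|d|<L}(L-|d|)^2=L(1+2L^2)/3$, it gives those of Theorem~\ref{thm:1}. If $\rho=0$ and $H$ is arbitrary, then $x=w_L\varphi(d/L)$, and $C_{L,L}(d)-2x^2$ equals $2w_LS^2+S^4/4$ for $d=0$, $-\varphi(1)w_LS^2$ for $d=\pm L$, and 0 otherwise. Since $2\varphi(1)=2^{2H}-2$, and $\zeta_v(L)$ divides $L$ exactly when $v\neq3$, we obtain equation~\eqref{eq:sigma2}.

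\emph{Equation~\eqref{eq:Gamma}.} Here $g=L+1$. For $m$ offsets $d\in g\mathbb Z$, the long interval contains the short one, so $x=w_L$. Two of these give a common endpoint and $y=S^2/4$, and the rest give $y=0$. For all other offsets in $g\mathbb Z$, $x=0$. The last term of equation~\eqref{eq:C} always vanishes. Thus $\Sigma_3(L,L')=(L+1)(2mw_L^2+2w_LS^2)$, and it remains to insert $L+1=(L'+1)/m$ in $\gamma_3(L,L')$.

\emph{The endpoint $H=3/4$.} By equation~\eqref{eq:x}, $C_{L,L'}(d)=\frac9{32}\sigma^4\tau^3(LL')^2/|d|+\mathcal O(d^{-2})$, so the right side of equation~\eqref{eq:covV} is $\frac9{16}\sigma^4\tau^3(LL')^2\ln n+\mathcal O(1)$. With the coefficients $\alpha_L=2L'^{3/2}/\Lambda$ and $\alpha_{L'}=-2L^{3/2}/\Lambda$ of the estimator~\eqref{eq:S},
$$\frac{\Var[T_n]}{n\ln n}\longrightarrow\frac9{16}\sigma^4\tau^3\left(\alpha_LL^2+\alpha_{L'}L'^2\right)^2,$$
which is the variance in equation~\eqref{eq:critical}. Since $\beta_n\leq2\sqrt n$, the bound of Lemma~\ref{lem:main} at $s=t/\sqrt{n\ln n}$ is $\mathcal O((\ln n)^{-1/2})$ for each real $t$. This proves equation~\eqref{eq:critical}.
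\end{proof}

\subsection{Proof of Proposition~\ref{pro:counter}}\label{app:counter}

\begin{proof}
We use P\'olya's representation of a convex correlation function as a mixture of triangular ones~\cite{Polya}. Let $\Theta$ have the density $\lambda^{-2}\theta e^{-\theta/\lambda}$ on $(0,\infty)$, let $U$ be uniform on $[0,1]$, and let $Y_0,Y_1,\dots$ be fair signs. Take all these variables and $p^\star$ mutually independent, and let the sign at time $t\geq0$ be $Y_{\lfloor U+t/\Theta\rfloor}$. Given $\Theta$, two signs at distance $u\geq0$ have the correlation $\max(0,1-u/\Theta)$. Their unconditional correlation is therefore
$$\int_u^\infty(\theta-u)\lambda^{-2}e^{-\theta/\lambda}\,d\theta=e^{-u/\lambda}.$$
On the event $\mathcal E=\{\Theta>\tau\max(L,L')\}$, for $l\in\{L,L'\}$, we have $\E[\widehat V_v(n,l)\mid\Theta]=l\tau(\sigma^2+S^2/(2\Theta))$, which is proportional to $l$. Hence the estimator~\eqref{eq:S} has conditional mean 0 given $\mathcal E$, for every $n$. Its second moment is bounded, so consistency would force this conditional mean to tend to $S^2>0$, as $\proba(\mathcal E)>0$. This is a contradiction.
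\end{proof}

\end{document}
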